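\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}

\title{Correlated Signals About Other Agents\\ and Full Implementation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We characterize the social choice functions that become fully implementable in pure strategies when agents receive private, full-support, possibly correlated signals. The setting is a finite economic environment with private values, a full-support prior and at least three agents. Incentive compatibility alone suffices unless some type always receives a worst outcome, and one inequality per deception settles the remaining cases. The signals can be chosen so that no agent learns anything about the others' payoff types. This replaces the sufficient condition of Yan (2025), which informs only agents with dominant strategies, by an exact one. We also characterize implementability in Yan's realization-by-realization formulation, and show that it is strictly more restrictive.
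\end{abstract}

\section{Introduction}

An incentive-compatible social choice function (SCF) may be impossible to implement without also admitting unwanted equilibria. \citet{Yan} discovered that noisy signals about other agents can remove these equilibria. His main theorem informs only agents for whom truth-telling is dominant. It uses a different informed agent for each problematic equilibrium, so it handles fewer than $n$ of them when there are $n$ agents. It also requires that the equilibria which could already be removed be removable by uninformed agents. Exactly which SCFs can signals make fully implementable?

We answer this question in Yan's environment, which is finite and economic, with private values, a full-support prior and $n\ge3$. Signals are private, have full support, and may be correlated. Our main finding is a necessary and sufficient condition for full implementation in pure strategies. The condition is very weak: \emph{if no type receives a worst outcome in every state, then every incentive-compatible SCF becomes fully implementable}. No dominant strategies, transfers or lotteries are needed, and there may be any number of unwanted equilibria.

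As an example, consider three managers who each know whether their own division should expand. Suppose each is just willing to report truthfully, and that the first manager can reverse her reports without anyone noticing. Telling a colleague something about her type would make the reversal noticeable, but it may also destroy the colleague's own incentive to be truthful. Now give each of the two colleagues a fair coin, and let the coins be correlated only when the first division should expand. Neither colleague learns anything about that division. Yet one of them can propose a bet on the reports that is fair under truth-telling and profitable under the reversal.

Section~\ref{sec:partial} bounds what an agent can gain from any such proposal, which gives our necessary condition. Section~\ref{sec:example} develops the example and shows that correlation cannot be dispensed with. Section~\ref{sec:main} shows that the necessary condition is sufficient. It extends the conclusion to mixed strategies when no type always receives a worst outcome and lotteries are allowed off the equilibrium path. It also gives an exact condition for the formulation in which Yan states his theorem, where each signal realization is treated as a separate problem.

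The difficulty is that signals create new deceptions, since agents can also lie about their signals. We attach a random label to every profile of reports by an agent's opponents. Most labels are blank, but signals are drawn so that a truthful profile almost always carries the agent's payoff type as its label. A lie produces a different profile, whose label is usually blank. With three or more agents there are enough labels to make this argument work against all deceptions at once. A rounding argument then turns any surviving deception into a violation of our condition.

\paragraph{Related Literature}
The question is due to \citet{Yan}, and the framework to \citet{PS86}, \citet{PS89} and \citet{Jackson}. \citet{SV10} treat mixed strategies. Incentive compatibility is known to suffice with side payments under a restriction on the prior \citep{Matsushima}, and generically for virtual implementation \citep{SV05}. Our result is exact and holds for every full-support prior, but it requires the ability to choose signals. Betting on others' reports goes back to \citet{CM}. Information that is useless alone but revealing in combination is the idea of secret sharing \citep{Shamir}. \citet{Krahmer} and \citet{Zhu} use it to relax incentive constraints, whereas we use it to eliminate equilibria. The idea of a sparse random code with a union bound over all tampering functions comes from non-malleable coding \citep{DPW,CG}. We need a version whose error is proportional to the amount of tampering, and we prove it directly. The geometric argument behind Theorem~\ref{thm:ind} follows \citet{KG}.

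\section{Model}

The agents are $I=\{1,\dots,n\}$, with $n\ge 3$. The outcome set $A$ and the sets $\Theta_i$ of \emph{payoff types} are finite. The common prior $\mu$ on $\Theta=\prod_i\Theta_i$ has full support, and utilities are $u_i:A\times\Theta_i\to\mathbb R$. The environment is \emph{economic}: for every $\theta\in\Theta$ and $a\in A$, there are at least two agents for whom $a$ is not a best outcome. An SCF is a map $F:\Theta\to A$. These are the assumptions of \citet{Yan}, and we maintain them throughout.

A \emph{signal structure} consists of finite sets $Z_i$ and a map $\pi:\Theta\to\Delta(\prod_i Z_i)$ with $\pi(z\mid\theta)>0$ for all $z,\theta$. It is \emph{independent} if $\pi(z\mid\theta)=\prod_i\sigma_i(z_i\mid\theta_{-i})$. It is \emph{individually uninformative} if each $z_i$ is independent of $\theta$. Agent $i$ privately observes her \emph{type} $t_i=(\theta_i,z_i)\in T_i=\Theta_i\times Z_i$. The prior on $T=\prod_iT_i$ is $p(\theta,z)=\mu(\theta)\pi(z\mid\theta)$, and we write $F(\theta,z)=F(\theta)$.

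\begin{defn}
$F$ is \textbf{fully implementable with} $\pi$ if some deterministic mechanism has a pure Bayesian Nash equilibrium on $(T,p)$, and every such equilibrium yields $F(\theta)$ at every $(\theta,z)$.

For independent $\pi$, $F$ is \textbf{implementable realization by realization} if, for every $z$, it is fully implementable on the type space $\Theta$ with beliefs $\mu(\cdot\mid\theta_i,z_i)$.
\end{defn}

In the first formulation there is one mechanism, and the planner observes no signal. Yan describes the first formulation and works with the second, regarding them as equivalent. They can differ, so we treat both.\footnote{In Yan's example, let both analysts reverse their types and let the CEO reverse her signal. This preserves $p$, and preferences do not depend on types. When the signal is private, this deception therefore cannot be undermined.}

$F$ is \emph{incentive-compatible} on a type space if truth-telling is an equilibrium of the direct mechanism. When no type space is named, we mean $(\Theta,\mu)$. A \emph{deception} is a profile of maps $\alpha_j:T_j\to T_j$. A \emph{mixed deception} is a profile of maps $\alpha_j:T_j\to\Delta(T_j)$, with agents randomizing independently. Hats denote reports, and $j$ \emph{lies} if $\hat t_j\ne t_j$. When agent $i$ is fixed, we write $s=t_{-i}$ and $\hat s=\hat t_{-i}$.

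\begin{defn}
A \textbf{challenge} for agent $i$ is a map $y:T_{-i}\to A$ such that
\[
\E[u_i(y(s),\theta_i)\mid t_i]\le \E[u_i(F(t_i,s),\theta_i)\mid t_i]\quad\text{for all }t_i .
\]
A \textbf{lottery challenge} may take values in $\Delta(A)$. Agent $i$ \textbf{undermines} a deception if, for some type $t_i$, some report $t_i'$ that this type makes with positive probability, and some challenge $y$,
\[
\E[u_i(y(\hat s),\theta_i)\mid t_i]>\E[u_i(F(t_i',\hat s),\theta_i)\mid t_i].
\]
\end{defn}

\begin{lemma}\label{lem:jackson}
Fix a finite type space with full-support beliefs.
\begin{enumerate}
\item[(a)] $F$ is fully implementable if and only if it is incentive-compatible on that space and every deception $\alpha$ with $F\circ\alpha\neq F$ is undermined.
\item[(b)] Suppose $F$ is incentive-compatible on that space and every mixed deception other than truth-telling is undermined by a lottery challenge. Then some mechanism that uses lotteries only off the equilibrium path has an equilibrium, and all its equilibria, pure or mixed, yield $F$.
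\end{enumerate}
\end{lemma}

Part (a) is due to \citet{Jackson}, and its last condition is Bayesian monotonicity. Part (b) is a routine variant. The appendix proves both.

\section{Partial implementation and the limits of challenges}\label{sec:partial}

Incentive constraints that hold after every signal realization also hold on average. So, as Yan notes, incentive compatibility is necessary whatever the signals. Fix an incentive-compatible $F$. Two further limits apply to every signal structure.

First, a type who always receives a worst outcome restricts the outcomes that a challenge can use. For agent $i$, start with $B=A$. Suppose some $\theta_i$ is not indifferent over $B$, but $F(\theta_i,\theta_{-i})$ is a worst element of $B$ for her at every $\theta_{-i}$. Then replace $B$ by the set of her worst elements of $B$. Repeat while possible, and call the final set $A_i^*$.

\begin{lemma}\label{lem:Astar}
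$A_i^*$ contains $F(\Theta)$ and does not depend on the order of the steps. Under any full-support beliefs, every challenge for $i$ takes values in $A_i^*$.
\end{lemma}

Let $v_i(\cdot,\theta_i)$ be the increasing affine transformation of $u_i(\cdot,\theta_i)$ with minimum $0$ and maximum $1$ on $A_i^*$. If $\theta_i$ is indifferent over $A_i^*$, set $v_i(\cdot,\theta_i)\equiv1$. Define
\[
U_i(r\mid\theta_i)=\E[v_i(F(r,\theta_{-i}),\theta_i)\mid\theta_i],\qquad U_i(\theta_i)=U_i(\theta_i\mid\theta_i).
\]
By the construction of $A_i^*$, we have $0<U_i(\theta_i)\le1$.

Second, a challenge can do better under a deception than under truth-telling only when somebody else lies. For a deception $\beta$ of $\Theta$, let
\[
V_i^\beta(\theta_i)=\E[v_i(F(\beta(\theta)),\theta_i)\mid\theta_i],\qquad
P_i^\beta(\theta_i)=\mu\big(\beta_{-i}(\theta_{-i})\neq\theta_{-i}\mid\theta_i\big).
\]

\begin{defn}
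A deception $\beta$ of $\Theta$ is \textbf{exposed} if, for some $i$ and $\theta_i$,
\[
V_i^\beta(\theta_i)<\min\{1,\;U_i(\theta_i)+P_i^\beta(\theta_i)\}.
\]
$F$ satisfies \textbf{exposure} if every $\beta$ with $F\circ\beta\ne F$ is exposed.
\end{defn}

\begin{prop}\label{prop:nec}
If an SCF is fully implementable with some signal structure, or implementable realization by realization with some independent one, then it is incentive-compatible and satisfies exposure.
\end{prop}

Exposure refers only to primitives and is easily satisfied. Write $r=\beta_i(\theta_i)$ and $f=v_i(F(r,\cdot),\theta_i)$. Then
\begin{multline}\label{eq:gap}
U_i(\theta_i)+P_i^\beta(\theta_i)-V_i^\beta(\theta_i)=\big[U_i(\theta_i)-U_i(r\mid\theta_i)\big]\\
+\E\Big[\one\{\beta_{-i}(\theta_{-i})\ne\theta_{-i}\}\big(1+f(\theta_{-i})-f(\beta_{-i}(\theta_{-i}))\big)\Bigm|\theta_i\Big].
\end{multline}
The first bracket and the integrand are nonnegative. Hence $\beta$ is exposed as soon as there are an agent $i$ and a single state $\theta$ with
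\begin{equation}\label{eq:simple}
\beta_{-i}(\theta_{-i})\ne\theta_{-i}\quad\text{and}\quad v_i(F(\beta(\theta)),\theta_i)<1.
\end{equation}

\section{An illustrative example}\label{sec:example}

Three managers have independent, uniform payoff types $\theta_i\in\{-1,1\}$, indicating whether their divisions should contract or expand. The board either adopts a plan $a\in\{-1,1\}^3$ or gives control of the firm to a manager $k$, an outcome denoted $e_k$. Manager $i$ receives $2$ from $e_i$ and $-2$ from $e_k$ for $k\neq i$. Payoffs from plans are
\begin{gather*}
u_1(a,\theta_1)=a_2\one\{a_1\ne\theta_1\},\\
u_2(a,\theta_2)=a_1\one\{a_2\ne\theta_2,\ a_3=\theta_2\},\qquad
u_3(a,\theta_3)=a_1\one\{a_3\ne\theta_3,\ a_2=\theta_3\}.
\end{gather*}
The environment is economic. The board wants the plan $F(\theta)=\theta$. Against truthful colleagues, both reports give an expected payoff of zero, so $F$ is incentive-compatible. No manager has a dominant strategy.

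\begin{prop}\label{prop:ex}
No independent signal structure makes $F$ implementable, in either formulation. Some individually uninformative signal structure makes $F$ fully implementable.
\end{prop}

\begin{proof}
Suppose independent signals preserve incentive compatibility. The payoff from misreporting is then at most zero after each realization. It is zero on average, so it is always zero. For the two payoff types of manager 2, this says that $\sigma_2(z_2\mid 1,\theta_3)=\sigma_2(z_2\mid-1,\theta_3)$ for both values of $\theta_3$. Likewise $\sigma_3$ does not depend on $\theta_1$.

Let manager 1 reverse her payoff type, with everything else reported truthfully. Every type of every manager earns zero and faces the same distribution of others' reports as under truth-telling. Every challenge thus earns at most zero, so this deception is not undermined in either formulation. The second claim follows from Theorem~\ref{thm:ic} below, because no plan is a worst outcome.
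\end{proof}

To see how correlation helps, give managers 2 and 3 signals in $\{-1,1\}$ with
\[
\pi(z_2,z_3\mid\theta)=\tfrac14\big(1+\tfrac12z_2z_3\one\{\theta_1=1\}\big).
\]
Manager 2 can propose $e_2$ if the reports satisfy $(\theta_1,\theta_3)=(1,1)$ or $(\theta_1,z_3)=(-1,1)$, and $e_1$ otherwise. Under truth-telling this gives each of her types zero, so it is a challenge. Under the reversal it gives her $1/2$ when $z_2=1$. These signals defeat one deception. The next section constructs signals that defeat all the harmful ones.

\section{A necessary and sufficient condition}\label{sec:main}

Fix a nonempty set $K\subset I$ of agents who are to make challenges. Call $j$ \emph{watched} if $K\setminus\{j\}\neq\emptyset$. When each agent has $N$ signal realizations, we measure the size of a mixed deception by
\[
m=\frac1N\sum_{j\text{ watched}}\ \sum_{t_j\in T_j}\Pr(\hat t_j\ne t_j\mid t_j),\qquad P(t_i)=\Pr(\hat s\ne s\mid t_i).
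\]
The \emph{density} of $S\subset Z_j$ is $|S|/N$. The \emph{sections} of $H\subset T$ are the sets $H(t_i)=\{s:(t_i,s)\in H\}$.

\begin{lemma}\label{lem:signals}
For every $\eta>0$ there are an integer $N$, a signal structure with $Z_j=\{1,\dots,N\}$ for all $j$, and a set $H\subset T$ with the following properties.
\begin{enumerate}
\item[(i)] Each $z_j$ is uniform and independent of $\theta$. If $K=\{i\}$, then $z_i$ is independent of $(\theta,z_{-i})$.
\item[(ii)] For all $\theta$ and all sets $S_j\subset Z_j$ of densities $x_j$, we have $|\pi(\prod_jS_j\mid\theta)-\prod_jx_j|\le\eta$. If $j\ne k$ and $x_j,x_k\le x$, then $\pi(z_j\in S_j,\,z_k\in S_k\mid\theta)\le x^2+\eta x$.
\item[(iii)] For $i\in K$ and all $t_i,s$, we have $p(s\mid t_i)\le\eta/N$ and $p(H(t_i)\mid t_i)\ge1-\eta$. Sections belonging to different payoff types of $i$ are disjoint. If $|K|\ge2$, then $p(H(t_i)\mid t_i')\le\eta$ for all $t_i'\ne t_i$.
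\item[(iv)] For every $i\in K$ and every mixed deception there is a set $W\subset T_{-i}$ such that, for all $t_i$, we have $p(W\mid t_i)\le\eta$ and
\[
\Pr\big(s\in H(t_i)\setminus W,\ \hat s\in W\mid t_i\big)\ge P(t_i)-\eta\,(P(t_i)+m).
\]
\end{enumerate}
\end{lemma}

Property (iv) says that nearly every lie sends the reports into a set that is unlikely under truth-telling. A challenge can promise a best outcome on that set. The error is proportional to the size of the deception, which matters because exact implementation must also deter very rare lies. Property (iii) lets us tailor a challenge to one type while keeping it unattractive to the others.

\begin{theorem}\label{thm:main}
The following are equivalent.
\begin{enumerate}
\item[(a)] $F$ is fully implementable with some signal structure.
\item[(b)] $F$ is fully implementable with some individually uninformative signal structure.
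\item[(c)] $F$ is incentive-compatible and satisfies exposure.
\end{enumerate}
\end{theorem}

Exposure can fail. For instance, it fails if $F$ is nonconstant and every outcome in its range is worst for every type. The next result shows that any failure requires some type to be always given a worst outcome.

\begin{theorem}\label{thm:ic}
Suppose that every payoff type $\theta_i$ is either indifferent over $A$ or satisfies $u_i(F(\theta_i,\theta_{-i}),\theta_i)>\min_{a\in A}u_i(a,\theta_i)$ for some $\theta_{-i}$. Then $F$ is fully implementable with some individually uninformative signal structure if and only if it is incentive-compatible.

When it is, there are also an individually uninformative signal structure and a mechanism, using lotteries only off the equilibrium path, such that an equilibrium exists and every pure or mixed equilibrium yields $F$.
\end{theorem}

By Proposition~\ref{prop:nec}, every SCF that is implementable realization by realization satisfies (c). This includes every SCF covered by Theorem 1 of \citet{Yan}. By Proposition~\ref{prop:ex}, the inclusion is strict.

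The realization-by-realization formulation has its own, more elementary, exact condition. A vector $w\in\mathbb R_{++}^{\Theta_{-i}}$ gives each $\theta_i$ the belief proportional to $\mu(\theta_i,\cdot)w(\cdot)$. For a set $\mathcal D$ of deceptions of $\Theta$, let $C_i(\mathcal D)$ be the set of $w$ at which agent $i$'s incentive constraints hold and she undermines every member of $\mathcal D$.

\begin{theorem}\label{thm:ind}
$F$ is implementable realization by realization with some independent signal structure if and only if $\{\beta:F\circ\beta\neq F\}$ can be partitioned into possibly empty sets $\mathcal D_1,\dots,\mathcal D_n$ such that $(1,\dots,1)\in\operatorname{conv}C_i(\mathcal D_i)$ for every $i$. In that case, $|\Theta_{-i}|$ realizations suffice for agent $i$.
\end{theorem}

Yan's hypotheses are one way to obtain such a partition. In general an informed agent need not have a dominant strategy, and she may be responsible for many deceptions.

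\section{Conclusion}

In the environments studied here, correlated signals close the gap between partial and full implementation whenever no type always receives a worst outcome. Exposure describes exactly what remains of the gap otherwise. The signals are obtained by a random construction and may have many realizations, and the mechanism uses an integer game. We have not characterized implementation with private \emph{independent} signals, or mixed-strategy implementation outside the hypothesis of Theorem~\ref{thm:ic}.

\appendix
\section{Appendix: Omitted proofs}

\noindent\textbf{Proof of Lemma \ref{lem:jackson}.}
\begin{proof}
For necessity in (a), let $\xi$ be an equilibrium of an implementing mechanism with outcome function $h$. The revelation principle gives incentive compatibility. If $F\circ\alpha\ne F$, then $\xi\circ\alpha$ is not an equilibrium, so some type gains by sending some message $x_i$. Then $y=h(x_i,\xi_{-i}(\cdot))$ is a challenge that undermines $\alpha$.

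For sufficiency, let each agent announce a type $\hat t_i$, a challenge $y_i$ (a lottery challenge in (b)), an integer $k_i\ge0$ and an outcome $a_i$. If all integers are zero, the outcome is $F(\hat t)$. If only $k_i$ is positive, it is $y_i(\hat t_{-i})$. Otherwise it is the outcome named by the agent with the largest integer, with ties broken by index. Truthful reports with zero integers form an equilibrium.

Consider any equilibrium and any message of $i$. She can instead name her best outcome and an arbitrarily large integer. In doing so she keeps her challenge if $k_i>0$, and uses the challenge $F(\hat t_i,\cdot)$ if $k_i=0$. This changes nothing when all other integers are zero. Otherwise it gives her best outcome with probability tending to one. So in equilibrium she almost surely gets a best outcome whenever another agent names a positive integer. If any agent did so with positive probability, some outcome would be best for $n-1$ agents in some state, which is impossible in an economic environment.

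Hence all integers are zero, and the reported types form a possibly mixed deception. It is not undermined, because any agent can impose a challenge by naming the integer $1$. The hypothesis of (a) or (b) now gives the outcome $F$.
\end{proof}

\noindent\textbf{Proof of Lemma \ref{lem:Astar}.}
\begin{proof}
Argue by induction on the steps. Suppose $B$ contains $F(\Theta)$ and the range of every challenge, and $\theta_i$ triggers a step. Her truthful payoff is $\min_Bu_i(\cdot,\theta_i)$ under any beliefs. No challenge gives her more and, under the prior, neither does any $F(r,\cdot)$. By full support, all these maps take values among her worst elements of $B$.

Let $B'$ be the final set under another order, and suppose $B'\subset B$ when $\theta_i$ triggers a step. Her truthful outcomes are then worst in $B'$ too. Since $B'$ is final, she is indifferent over $B'$, so $B'$ survives the step. Thus each final set contains the other.
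\end{proof}

\noindent\textbf{Proof of Proposition \ref{prop:nec}.}
\begin{proof}
Incentive compatibility follows by averaging over $z_i$. Suppose $F\circ\beta\neq F$ and $\beta$ is not exposed. In the first formulation, extend $\beta$ to $T$ by reporting signals truthfully. In the second, read $s$ as $\theta_{-i}$. Let $U(t_i)$, $P(t_i)$ and $V(t_i)$ be defined like $U_i$, $P_i^\beta$ and $V_i^\beta$, but conditional on $(\theta_i,z_i)$.

By Lemma~\ref{lem:Astar}, every challenge satisfies $v_i(y(\hat s),\theta_i)\le v_i(y(s),\theta_i)+\one\{\hat s\ne s\}$. Under the deception it is therefore worth at most $\min\{1,U(t_i)+P(t_i)\}$. Since $F(\beta_i(\theta_i),\cdot)$ is a challenge, $V(t_i)$ obeys the same two bounds. As $\beta$ is not exposed, $V(t_i)$ attains one of these bounds on average over $z_i$, and hence at every $z_i$. So no challenge is profitable, contradicting Lemma~\ref{lem:jackson}(a).
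\end{proof}

\noindent\textbf{Proof of Lemma \ref{lem:signals}.}
\begin{proof}
Let $\kappa=|K|$ and $Q=\sum_j|\Theta_j|$. Fix $0<\delta<1/(2Q)$ and put
\[
D=2\delta^{-\kappa},\qquad L=D/\delta,\qquad L'=(L+2)^{n-1}/\delta .
\]
We choose $\gamma\in(0,\delta^{\kappa+1})$ small given $\delta$, and then $N$ large. We prove the lemma with $C\delta$ in place of $\eta$, where $C$ denotes constants depending only on $\Theta$ and $\mu$. This suffices.

\medskip\noindent\emph{Step 1: Random labels.}
For each $i\in K$ and $s\in T_{-i}$, independently draw a label $\ell_i(s)$. It equals each element of $\Theta_i$ with probability $\delta$, and a blank symbol $\bot$ otherwise. Let
\[
H=\{t:\ell_i(t_{-i})=\theta_i\text{ for all }i\in K\}.
\]
We claim that the following hold with probability tending to one as $N\to\infty$.
\begin{enumerate}
\item[(R1)] For all $\theta,j,z_j$, the number of $z_{-j}$ with $(\theta,z)\in H$ is within $\gamma N^{n-1}$ of $\delta^\kappa N^{n-1}$.
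\item[(R2)] If $\kappa\ge2$, then for all $\theta$, $i\in K$ and $z_i\neq z_i'$, at most $(\delta^{\kappa+1}+\gamma)N^{n-1}$ profiles $z_{-i}$ have both $(\theta,z_i,z_{-i})$ and $(\theta,z_i',z_{-i})$ in $H$.
\item[(R3)] For all $\theta$ and $S_1,\dots,S_n$, the number of $z\in\prod_jS_j$ with $(\theta,z)\in H$ is within $\gamma N^n$ of $\delta^\kappa\prod_j|S_j|$.
\item[(R4)] For all $i\in K$, $t_i$ and pure $\alpha=\alpha_{-i}$, put $M=\{s:\alpha(s)\ne s\}$ and $M'=\{s\in M:|\alpha^{-1}(\alpha(s))|\le L'\}$. Then
\[
\#\{s\in M'\cap H(t_i):\ell_i(\alpha(s))\ne\bot\}\le Q\delta\,|M\cap H(t_i)|+\gamma|M|.
\]
\end{enumerate}
We use the inequality of \citet{McD}: if $Y$ is a function of independent variables, and changing the $k$th changes $Y$ by at most $c_k$, then $\Pr(Y-\E Y\ge x)\le\exp(-2x^2/\sum_kc_k^2)$ for $x>0$.

The counts in (R1) and (R2) have means $\delta^\kappa N^{n-1}$ and $\delta^{2\kappa-1}N^{n-1}$. Each involves at most $N^{n-1}$ labels with $c_k=1$ and at most $2(n-1)N^{n-2}$ labels with $c_k=N$. So each of these $O(N^2)$ requirements fails with probability at most $2\exp(-\gamma^2N^{n-2}/n)$. A count in (R3) involves at most $nN^{n-1}$ labels, with $c_k=N$. So each of these $|\Theta|2^{nN}$ requirements fails with probability at most $2\exp(-2\gamma^2N^{n-1}/n)$. Since $n\ge3$, both union bounds tend to zero.

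For (R4), condition on all $\ell_j$ with $j\ne i$, and consider
\[
Y=\sum_{s\in M'}\one\{s\in H(t_i)\}\big(\one\{\ell_i(\alpha(s))\ne\bot\}-|\Theta_i|\delta\big).
\]
The first factor depends only on $\ell_i(s)$, and $\alpha(s)\ne s$, so $\E Y=0$. At most $2|M|$ labels matter, each with $c_k=L'+1$. Hence $\Pr(Y>\gamma|M|)\le\exp(-\gamma^2|M|/(L'+1)^2)$. If exactly $q\geq1$ types lie under $\alpha$, then $|M|\ge qN^{n-2}/n$, and there are at most $(QN)^{2q}$ such $\alpha$. So (R4) fails with probability at most
\[
QN\sum_{q\ge1}\left[(QN)^2\exp\left(-\frac{\gamma^2N^{n-2}}{n(L'+1)^2}\right)\right]^q\longrightarrow0 .
\]
Fix labels satisfying (R1)--(R4).

\medskip\noindent\emph{Step 2: The signal structure.}
Fix $\theta$ and let $\psi(z)=(1-\delta)\delta^{-\kappa}N^{-n}\one\{(\theta,z)\in H\}$. Define
\[
d_j(z_j)=\frac1N-\sum_{z_{-j}}\psi(z),\qquad d=1-\sum_z\psi(z),\qquad
\pi(z\mid\theta)=\psi(z)+d^{\,1-n}\prod_jd_j(z_j).
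\]
By (R1), both $Nd_j(z_j)$ and $d$ are within $\gamma\delta^{-\kappa}$ of $\delta$, so they are positive. Since $\sum_{z_j}d_j(z_j)=d$, the function $\pi(\cdot\mid\theta)$ is a full-support distribution with exactly uniform marginals. If $K=\{i\}$, it does not depend on $z_i$. This proves (i).

As $\gamma\to0$, $N^n$ times the second term of $\pi$ tends to $\delta$, uniformly in $N$, $\theta$ and $z$. Using (R3), we can therefore take $\gamma$ so small that this term is at most $2\delta N^{-n}$ and
\[
\Big|\pi\Big(\prod_jS_j\Bigm|\theta\Big)-\prod_jx_j\Big|\le\delta^2/D .
\]
In particular $\pi(z\mid\theta)\le DN^{-n}$. Suppose $x_j,x_k\le x$. If $x\le\delta/D$, then $\pi(z_j\in S_j,z_k\in S_k\mid\theta)\le Dx^2\le\delta x$. Otherwise this probability is at most $x^2+\delta^2/D\le x^2+\delta x$. This proves (ii).

We have $p(s\mid t_i)=\mu(\theta_{-i}\mid\theta_i)N\pi(z\mid\theta)$. Thus
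\begin{equation}\label{eq:dens}
\frac{N^{n-1}p(s\mid t_i)}{\mu(\theta_{-i}\mid\theta_i)}\in
\begin{cases}[D/4,\,D]&\text{if }s\in H(t_i),\\ (0,\,2\delta]&\text{otherwise.}\end{cases}
\end{equation}
It follows that $p(H(t_i)\mid t_i)\ge1-2\delta$, and that $p(s\mid t_i)\le\delta/N$ for large $N$. For $i\in K$, sections of different payoff types carry different labels $\ell_i$, so they are disjoint. If $\kappa\ge2$ and $t_i'\neq t_i$, disjointness or (R2) gives $p(H(t_i)\mid t_i')\le2\delta+D(\delta^{\kappa+1}+\gamma)\le6\delta$. This proves (iii).

\medskip\noindent\emph{Step 3: Property (iv).}
Fix $i\in K$ and a mixed deception. Every $j\ne i$ is watched. For such $j$, call $t_j'$ \emph{crowded} if $\sum_{t_j\ne t_j'}\alpha_j(t_j'\mid t_j)>L$. There are at most $mN/L$ crowded types. By \eqref{eq:dens}, each has probability at most $D/N$ given $t_i$. So $s$ has a crowded coordinate with probability at most $\delta m$. Let
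\[
W=\{s:\ell_i(s)=\bot\text{ or $s$ has a crowded coordinate}\}.
\]
Since $m\le Q$, we have $p(W\mid t_i)\le(2+Q)\delta$.

Generate a random pure deception $\tilde\alpha$ of $T_{-i}$ by letting every type draw a report independently. We may take $\hat s=\tilde\alpha(s)$. Let $M$ be the set of profiles moved by $\tilde\alpha$. Then $\E|M|\le|\Theta|mN^{n-1}$. Also $DN^{1-n}\E|M\cap H(t_i)|\le CP(t_i)$, by \eqref{eq:dens}. If $\hat s\ne s$ but the event in (iv) fails, one of four things happens. We bound the probability of each, jointly with $\hat s\ne s$ and conditional on $t_i$.
\begin{enumerate}
\item $s\notin H(t_i)$. The probability is at most $2\delta N^{1-n}\E|M|\le C\delta m$.
\item $s\in H(t_i)\cap W$. Then $s$ has a crowded coordinate, so the probability is at most $\delta m$.
\item $\hat s\notin W$ and $|\tilde\alpha^{-1}(\hat s)|>L'$. Condition on $(s,\hat s)$. The numbers $|\tilde\alpha_j^{-1}(\hat s_j)|$ are independent. Each has mean at most $L+2$, since $\hat s_j$ is not crowded and the types $s_j,\hat s_j$ contribute at most two. By Markov's inequality, the probability is at most $\delta P(t_i)$.
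\item $s\in H(t_i)$, $\hat s\notin W$ and $|\tilde\alpha^{-1}(\hat s)|\le L'$. By (R4), the probability is at most
\[
DN^{1-n}\,\E\big[Q\delta|M\cap H(t_i)|+\gamma|M|\big]\le C\delta(P(t_i)+m).
\]
\end{enumerate}
Adding these bounds proves (iv).
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:main}.}
\begin{proof}
Clearly (b) implies (a), and (a) implies (c) by Proposition~\ref{prop:nec}. Assume (c). Call $\theta_i$ \emph{satiated} if $U_i(\theta_i)=1$, and let $K$ be the set of agents with an unsatiated payoff type. If $K=\emptyset$, use trivial signals; only Case 1 below then arises. Otherwise use the signals of Lemma~\ref{lem:signals}, with $3\eta<\min_{i,\theta_i}U_i(\theta_i)$. By (i), $F$ is incentive-compatible on $T$, and the truthful payoff of $(\theta_i,z_i)$ is $U_i(\theta_i)$. For $i\in K$, (i) also gives
\begin{equation}\label{eq:avg}
\E[P(t_i)\mid\theta_i]\le m\le Q=\textstyle\sum_j|\Theta_j| .
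\end{equation}
By Lemma~\ref{lem:jackson}(a), it suffices to show that for some $\eta$ every deception $\alpha$ with $F\circ\alpha\ne F$ is undermined.

\medskip\noindent\emph{Step 1: A family of challenges.}
Fix a possibly mixed deception and a type $t_i$ with $\theta_i$ unsatiated. Take $W$ from (iv) and abbreviate
\[
v=v_i(\cdot,\theta_i),\quad U=U_i(\theta_i),\quad P=P(t_i),\quad\varepsilon=\eta(P+m),\quad X=H(t_i)\setminus W.
\]
Then $p(X\mid t_i)\ge1-2\eta$. Call a lie $\hat s\neq s$ \emph{clean} if $s\in X$ and $\hat s\in W$. By (iv), unclean lies have probability at most $\varepsilon$. Best and worst outcomes below are taken in $A_i^*$.

Given $g:X\to\Delta(A_i^*)$, let $y_g$ equal $g$ on $X$ and a best outcome of $\theta_i$ on $W$. At any other $s$, let it be a worst outcome of the payoff type whose sections contain $s$. If there is no such payoff type, use any element of $A_i^*$. We claim that
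\begin{equation}\label{eq:adm}
\E[v(y_g(s))\mid t_i]\le U\quad\Longrightarrow\quad y_g\text{ is a lottery challenge.}
\end{equation}
Types indifferent over $A_i^*$ impose no constraint. If $K=\{i\}$, all types with payoff type $\theta_i$ have the same beliefs as $t_i$, and so impose the same constraint. Any remaining type $t_i'\neq t_i$ gets her worst outcome on $H(t_i')\setminus(H(t_i)\cup W)$. By (iii) and (iv), her payoff is at most $3\eta<U_i(\theta_i')$. This proves \eqref{eq:adm}. If $g$ is deterministic, so is $y_g$.

\medskip\noindent\emph{Step 2: A payoff bound.}
Suppose the deception is pure, is not undermined, and has $m>0$. Then $m\ge1/N$. Let $V(t_i)$ be the normalized payoff of $t_i$ under the deception. We claim that
\begin{equation}\label{eq:T}
V(t_i)\ge\min\{1-2\eta-\varepsilon,\ U+P-3\varepsilon\}.
\end{equation}
Let $M=\{s:\hat s\ne s\}$. Start with $g$ equal to a worst outcome of $\theta_i$, so that $\E[v(y_g(s))\mid t_i]\le2\eta<U$. Switch the points of $X\setminus M$ to a best outcome one at a time, as long as this expectation stays at most $U$. By \eqref{eq:adm}, the result is a challenge.

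If all these points are switched, the challenge pays $1$ under the deception whenever $s\in X$ and there is no unclean lie. It is then worth at least $1-2\eta-\varepsilon$. Otherwise, by (iii), its value under truth-telling is at least $U-\eta/N\ge U-\varepsilon$. A clean lie raises its payoff by $1$, and an unclean lie lowers it by at most $1$. It is then worth at least $(U-\varepsilon)+(P-\varepsilon)-\varepsilon$. This proves \eqref{eq:T}.

Let $r$ be the payoff type that $t_i$ reports, and let $f=v(F(r,\cdot))$. As in \eqref{eq:gap},
\begin{equation}\label{eq:gapT}
U+P-V(t_i)=[U-U_i(r\mid\theta_i)]+\E\big[\one\{\hat s\ne s\}(1+f(s)-f(\hat s))\mid t_i\big],
\end{equation}
and both the first bracket and the integrand are nonnegative.

\medskip\noindent\emph{Step 3: Rounding.}
Suppose that along a sequence $\eta\to0$ there are pure deceptions $\alpha$ with $F\circ\alpha\ne F$ that are not undermined. We construct a deception $\beta$ of $\Theta$ that is not exposed and has $F\circ\beta\ne F$, contradicting (c). We pass to subsequences freely, so that objects chosen from fixed finite sets are constant along the sequence.

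Let $r_j(t_j)$ be the payoff type reported by $t_j$. Call $\beta$ a \emph{selection} if, for every $j$ and $\theta_j$, we have $\beta_j(\theta_j)=r_j(\theta_j,z_j)$ for some $z_j$. A satiated type can secure $1$ with the challenge $F(\theta_i,\cdot)$. By full support, $\alpha$ gives her payoff $1$ at every type profile. Hence $V_i^\beta(\theta_i)=1$ for every selection $\beta$. To show that a selection is not exposed, we therefore need only consider unsatiated types. Along a subsequence, one of three cases holds.

\medskip\noindent\underline{Case 1: $m=0$.}
Choose $(\theta,z)$ with $F(\alpha(\theta,z))\ne F(\theta)$, and set $\beta_j=r_j(\cdot,z_j)$. Then $F\circ\beta\ne F$. If $\theta_i$ is unsatiated, all other agents are watched and hence truthful. So $P_i^\beta(\theta_i)=0$. Since the challenge $F(\theta_i,\cdot)$ is unprofitable, $V_i^\beta(\theta_i)\ge U_i(\theta_i)$. Thus $\beta$ is not exposed.

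\medskip\noindent\underline{Case 2: $m$ is bounded away from zero.}
For each $k$ and $\theta_k$, classify the signals $z_k$ by the reported payoff type, by whether $(\theta_k,z_k)$ lies, and, if $\theta_k$ is unsatiated, by which term attains the minimum in \eqref{eq:T}. There are at most $4Q$ classes. Choose a class $S_k(\theta_k)$ whose density is bounded away from zero. For some payoff type of some watched agent $j$, we can and do choose a lying class. The reported payoff types in the chosen classes define a selection $\beta$.

By (ii), for every $\theta$, the event $E_\theta$ that the state is $\theta$ and $z\in\prod_kS_k(\theta_k)$ has probability bounded away from zero. On $E_\theta$, the reported state is $\beta(\theta)$.

Fix an unsatiated $\theta_i$. Suppose the first term attains the minimum on $S_i(\theta_i)$. Then $1-V(t_i)\to0$ uniformly on that class. Average over the class and restrict the expectation to $E_\theta$. This gives $v(F(\beta(\theta)))=1$ for every $\theta_{-i}$, so $V_i^\beta(\theta_i)=1$.

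Suppose instead that the second term attains it. Then \eqref{eq:gapT} tends to zero uniformly on the class. Let $B_i$ be the set of $\theta_{-i}$ with a coordinate whose chosen class is a lying class. The same averaging gives $U_i(\beta_i(\theta_i)\mid\theta_i)=U$, and $f(\beta_{-i}(\theta_{-i}))-f(\theta_{-i})=1$ on $B_i$. Outside $B_i$, the map $\beta_{-i}$ is the identity. Therefore
\[
V_i^\beta(\theta_i)=U+\mu(B_i\mid\theta_i)\ge U+P_i^\beta(\theta_i).
\]
So $\beta$ is not exposed. Since $j$ is watched, some $i\neq j$ has an unsatiated $\theta_i$, and then $B_i\ne\emptyset$. Under either alternative $V_i^\beta(\theta_i)>U_i(\theta_i)$, so $F\circ\beta\ne F$.

\medskip\noindent\underline{Case 3: $m>0$ and $m\to0$.}
There are a watched agent $j$, payoff types $\theta_j^*,r^*$, and a set $S\subset Z_j$ of density between $m/Q^2$ and $m$ such that each $(\theta_j^*,z_j)$ with $z_j\in S$ lies and reports the payoff type $r^*$. Set $\beta_j(\theta_j^*)=r^*$, and let $\beta$ be truthful at all other payoff types of watched agents. If $K=\{i\}$, set $\beta_i=r_i(\cdot,1)$ for the unwatched agent $i$. Once $m<1$, this is a selection. We use the following consequence of (ii):
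\begin{quote}
$(*)$ In every state, the probability that two different agents' signals both fall in given sets of density $O(m)$ is $o(m)$.
\end{quote}

First let $\theta_i$ be unsatiated, with $i\ne j$. Call $z_i$ \emph{bad} if $P(\theta_i,z_i)>(1-U)/2$, or if $i$ is watched and $(\theta_i,z_i)$ lies. By \eqref{eq:avg} and Markov's inequality, the bad signals have density $O(m)$. Fix any $\theta_{-i}$ whose $j$th coordinate is $\theta_j^*$. Let $E$ be the event that the others' payoff types are $\theta_{-i}$, that $z_j\in S$, and that no agent outside $\{i,j\}$ lies. By $(*)$, there is a constant $c>0$ such that eventually
\[
\Pr(E,\ z_i\text{ not bad}\mid\theta_i)\ge2cm .
\]
Since $\E[P(t_i)+m\mid\theta_i]\le2m$, some signal $z_i$ that is not bad satisfies
\[
\Pr(E\mid t_i)\ge c\,(P(t_i)+m).
\]
We may assume $r_i(t_i)=\beta_i(\theta_i)$. If $i$ is watched, this holds because $z_i$ is not bad. If not, her beliefs do not depend on $z_i$, and we may take $z_i=1$.

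For this type, $U+P\le(1+U)/2<1$. So the second term eventually attains the minimum in \eqref{eq:T}, and \eqref{eq:gapT} is at most $3\eta(P+m)$. Consequently
\[
U-U_i(\beta_i(\theta_i)\mid\theta_i)\le3\eta(1+Q),\qquad
1+f(\theta_{-i})-f(\beta_{-i}(\theta_{-i}))\le3\eta/c .
\]
Both left sides are nonnegative and constant along the sequence, so both are zero. This holds for every $\theta_{-i}$ with $j$th coordinate $\theta_j^*$, and $\beta_{-i}$ fixes all other profiles. Hence
\[
V_i^\beta(\theta_i)=U+\mu(\theta_j^*\mid\theta_i)\ge U+P_i^\beta(\theta_i).
\]
Such a pair $(i,\theta_i)$ exists because $j$ is watched. It has $V_i^\beta(\theta_i)>U$, so $F\circ\beta\ne F$.

Finally, suppose $j$ has an unsatiated payoff type. Then $|K|\ge2$, everyone is watched, and $\beta_{-j}$ is the identity. So $P_j^\beta=0$, and $V_j^\beta(\theta_j)=U_j(\theta_j)$ for $\theta_j\ne\theta_j^*$. It remains to treat $\theta_j^*$ when it is unsatiated. By $(*)$, we have $N^{-1}\sum_{z_j\in S}P(\theta_j^*,z_j)=o(m)$. So some $z_j\in S$ has $P(\theta_j^*,z_j)\to0$. For this type, \eqref{eq:T} and \eqref{eq:gapT} give $U_j(r^*\mid\theta_j^*)=U_j(\theta_j^*)$, that is, $V_j^\beta(\theta_j^*)=U_j(\theta_j^*)$. Thus $\beta$ is not exposed.
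\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:ic}.}
\begin{proof}
Incentive compatibility is necessary by Proposition~\ref{prop:nec}, so assume it. The hypothesis gives $A_i^*=A$ for all $i$. Suppose $\beta_j(\theta_j)\ne\theta_j$ in some state $\theta$. The outcome $F(\beta(\theta))$ is not best for two agents, and one of them is some $i\ne j$. So \eqref{eq:simple} holds, and Theorem~\ref{thm:main} gives the first claim.

For mixed strategies, use the same signals with $\eta$ small. Because the environment is economic, $|K|\ge2$ and everyone is watched. Consider a mixed deception that no lottery challenge undermines. By Lemma~\ref{lem:jackson}(b), it suffices to show that $m=0$.

Fix $t_i$ and a payoff type $r$ that it reports with positive probability. Put
\[
f=v_i(F(r,\cdot),\theta_i),\qquad G=\E[\one\{\hat s\ne s\}(1-f(\hat s))\mid t_i].
\]
If $\theta_i$ is satiated, she can secure $1$, so $G=0$. Otherwise, use the notation of Step 1 of the previous proof and write $U_r=U_i(r\mid\theta_i)\le U$. For $\lambda\in[-1,1]$, let $g_\lambda(s)$ equal $F(r,s)$ with probability $1-|\lambda|$. With the remaining probability, it is a best outcome if $\lambda>0$ and a worst outcome if $\lambda<0$.

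The function $\varphi(\lambda)=\E[v(y_{g_\lambda}(s))\mid t_i]$ is continuous, and $\varphi(-1)\le2\eta<U$. Let $\lambda_0=2\eta/(1-U)$, which is at most $1$ for small $\eta$. Then
\[
\varphi(\lambda_0)\ge U_r+\lambda_0(1-U_r)-2\eta\ge U_r .
\]
So some $\lambda\le\lambda_0$ has $U_r\le\varphi(\lambda)\le U$. By \eqref{eq:adm}, $y=y_{g_\lambda}$ is a lottery challenge.

Write $\chi(s)=v(y(s))-f(s)$. Then $\E[\chi(s)\mid t_i]\ge0$. Since $y$ is unprofitable, $\E[\chi(\hat s)\mid t_i]\le0$. The difference $\chi(\hat s)-\chi(s)$ is at least $1-f(\hat s)-\lambda_0$ on a clean lie, and at least $1-f(\hat s)-2$ on an unclean one. Therefore
\[
G\le\lambda_0P+2\varepsilon\le C\eta(P(t_i)+m),
\]
where $C$ depends only on the environment and $F$. Averaging over types and reports, and using \eqref{eq:avg}, gives
\[
\E\Big[\sum_i\one\{\hat t_{-i}\ne t_{-i}\}\big(1-v_i(F(\hat t),\theta_i)\big)\Big]\le2nC\eta m .
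\]
Whenever someone lies, the outcome is not best for some other agent. The sum is then at least $c$, the smallest positive value of any $1-v_i$. Someone lies with probability at least $m\min_\theta\mu(\theta)/n$. For $\eta<c\min_\theta\mu(\theta)/(2n^2C)$, this forces $m=0$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:ind}.}
\begin{proof}
A signal for $i$ is a finite family of positive vectors $\sigma_i(z_i\mid\cdot)$ that sum to $(1,\dots,1)$. The set $C_i(\mathcal D)$ is closed under positive scaling. So a signal with all its vectors in $C_i(\mathcal D)$ exists if and only if $(1,\dots,1)\in\operatorname{conv}C_i(\mathcal D)$. By Carath\'eodory's theorem for cones, $|\Theta_{-i}|$ vectors then suffice. Given the partition, Lemma~\ref{lem:jackson}(a) applies at every profile of realizations.

Conversely, suppose $F$ is implementable realization by realization. Then the incentive constraints hold at every realization. Let $F\circ\beta\ne F$. If each agent had a realization at which she does not undermine $\beta$, the profile of these realizations would contradict Lemma~\ref{lem:jackson}(a). So some agent $i$ undermines $\beta$ at all her realizations. Assigning $\beta$ to $\mathcal D_i$ gives the partition.
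\end{proof}

\begin{thebibliography}{99}
\bibitem[Cheraghchi and Guruswami(2014)]{CG} Cheraghchi, M., and V. Guruswami. 2014. ``Non-Malleable Coding Against Bit-wise and Split-State Tampering.'' \emph{Theory of Cryptography Conference}. arXiv:1309.1151.
\bibitem[Cr\'emer and McLean(1988)]{CM} Cr\'emer, J., and R. McLean. 1988. ``Full Extraction of the Surplus in Bayesian and Dominant Strategy Auctions.'' \emph{Econometrica} 56: 1247--1257.
\bibitem[Dziembowski et al.(2010)]{DPW} Dziembowski, S., K. Pietrzak, and D. Wichs. 2010. ``Non-Malleable Codes.'' \emph{Innovations in Computer Science}.
\bibitem[Jackson(1991)]{Jackson} Jackson, M. 1991. ``Bayesian Implementation.'' \emph{Econometrica} 59: 461--477.
\bibitem[Kamenica and Gentzkow(2011)]{KG} Kamenica, E., and M. Gentzkow. 2011. ``Bayesian Persuasion.'' \emph{American Economic Review} 101: 2590--2615.
\bibitem[Kr\"ahmer(2020)]{Krahmer} Kr\"ahmer, D. 2020. ``Information Disclosure and Full Surplus Extraction in Mechanism Design.'' \emph{Journal of Economic Theory} 187.
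\bibitem[Matsushima(1993)]{Matsushima} Matsushima, H. 1993. ``Bayesian Monotonicity with Side Payments.'' \emph{Journal of Economic Theory} 59: 107--121.
\bibitem[McDiarmid(1989)]{McD} McDiarmid, C. 1989. ``On the Method of Bounded Differences.'' In \emph{Surveys in Combinatorics}, 148--188. Cambridge University Press.
\bibitem[Palfrey and Srivastava(1989)]{PS89} Palfrey, T., and S. Srivastava. 1989. ``Implementation with Incomplete Information in Exchange Economies.'' \emph{Econometrica} 57: 115--134.
\bibitem[Postlewaite and Schmeidler(1986)]{PS86} Postlewaite, A., and D. Schmeidler. 1986. ``Implementation in Differential Information Economies.'' \emph{Journal of Economic Theory} 39: 14--33.
\bibitem[Serrano and Vohra(2005)]{SV05} Serrano, R., and R. Vohra. 2005. ``A Characterization of Virtual Bayesian Implementation.'' \emph{Games and Economic Behavior} 50: 312--331.
\bibitem[Serrano and Vohra(2010)]{SV10} Serrano, R., and R. Vohra. 2010. ``Multiplicity of Mixed Equilibria in Mechanisms: A Unified Approach to Exact and Approximate Implementation.'' \emph{Journal of Mathematical Economics} 46: 775--785.
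\bibitem[Shamir(1979)]{Shamir} Shamir, A. 1979. ``How to Share a Secret.'' \emph{Communications of the ACM} 22: 612--613.
\bibitem[Yan(2025)]{Yan} Yan, E. 2025. ``Information About Other Agents in Mechanism Design.'' arXiv:2407.00037, version of June 2025; first posted in 2024.
\bibitem[Zhu(2023)]{Zhu} Zhu, S. 2023. ``Private Disclosure with Multiple Agents.'' \emph{Journal of Economic Theory} 212: 105705.
\end{thebibliography}

\end{document}
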